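# On Periodic Orbits of Relative Value Iteration for Risk-Sensitive Control of Diffusions: The Critical Growth Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4, 10], the multiplicative relative value iteration (RVI) algorithm for risk-sensitive control of diffusions in $\mathbb R^d$ is studied for drifts of order $|x|^\theta$ and running costs of order $|x|^{2\theta}$, with $\theta<1$. The convergence results in these papers all use the ergodicity of a ground state diffusion.

In this paper, we ask whether the algorithm can cycle. We keep the growth bounds, take the diffusion matrix to be bounded, Lipschitz and uniformly elliptic, and assume no stability. If $\theta<1/3$, every periodic orbit is an equilibrium. For each $\theta\in[1/3,1)$, there is a near-monotone model with nonconstant periodic orbits. We also study initial conditions $\Psi\mathrm e^f$, where $\Psi$ is a positive solution of the HJB equation with eigenvalue $\lambda>0$ and $f=O(|x|^\gamma)$. If $3\theta+2\gamma<1$, or if $\theta=1/3$ and $\gamma=0$, the eigenvalue estimate of the algorithm converges to $\lambda$ at an explicit rate, and all limit points solve the HJB equation. The range of exponents and the rate are both sharp.

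*Key words and phrases.* Risk-sensitive control, diffusion, relative value iteration, periodic orbit, zero–two law.

## 1. Introduction

Infinite-horizon risk-sensitive control leads to a nonlinear eigenvalue problem, the multiplicative HJB equation; see the survey [7]. Relative value iteration (RVI) solves such equations by running a normalized evolution for a long time. It was introduced by White [18] for Markov chains, and was studied for ergodic control of diffusions with near-monotone costs in [5].

The multiplicative RVI algorithm for diffusions was analyzed in [4]. There it is shown to converge from initial conditions lying between two multiples of the ground state, provided that the ground state diffusion is positive recurrent. Global convergence is obtained under blanket exponential ergodicity. In [10], the blanket hypothesis is replaced by a structural inequality which makes the ground state diffusion exponentially ergodic (see, however, Remark 3.1). More recently, exponential rates were proved in [2] for a discrete-time implementation under uniform stability.

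The near-monotone framework of [4, 10] contains an exponent $\theta<1$, through the bounds $|b|\lesssim|x|^\theta$ on the drift and $|c|\lesssim|x|^{2\theta}$ on the cost. Its value plays no role in those papers. We ask the following question: *can the RVI algorithm cycle, and does the answer depend on $\theta$?* For Markov chains, cycling is caused by periodicity, so one might expect nondegenerate noise to rule it out. Under Assumption 2.1, which contains no stability hypothesis, we establish the following.

- If $\theta<1/3$, every periodic orbit is an equilibrium, in every dimension and with no growth restriction on the orbit (Theorem 5.1). For each $\theta\in[1/3,1)$, nonconstant periodic orbits exist in a one-dimensional near-monotone model. For $\theta>1/3$ they can be taken arbitrarily close to the optimal equilibrium (Theorem 6.1).
- Start from $\Psi\mathrm e^f$, where $\Psi$ is an eigenfunction with eigenvalue $\lambda>0$ and $f=O(|x|^\gamma)$. If $3\theta+2\gamma<1$, the eigenvalue estimate converges to $\lambda$ at the rate
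$$t^{-\frac{1-3\theta-2\gamma}{2(1-\theta)}}.$$
If $\theta=1/3$ and $\gamma=0$, the rate is $(\log t)^{-1/2}$. In both cases all limit points solve the HJB equation, and the algorithm converges if the eigenfunction is unique (Theorem 5.2).
- These rates cannot be improved, and convergence can fail for all other exponents (Theorem 6.2 and Corollary 6.1).

The second result is local, since it restricts the initial condition. It uses no recurrence, and it applies in cases where the unnormalized value iteration (VI) diverges.

The number $1/3$ has a simple origin. A diffusion on the line with drift $x^\theta$ reaches the level $R$ at a time whose variance is of order $\int^Rx^{-3\theta}\,\mathrm dx$. If this stays bounded, the process never forgets when it started. For linear equations in one dimension, this mechanism is known from the work of Fristedt and Orey [8] and Rösler [17] on tail $\sigma$-fields, and our examples are built on it. Related linear results are the zero–two law [14] and the Harnack arguments for separation of variables and ratio limits in [11, 15].

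These linear methods do not apply directly here, because the minimizing control depends on time and the Hamiltonian of the logarithmic equation need not be convex or concave. Our main tool is an interior estimate (Theorem 4.1), which may be viewed as a quantitative zero–two law for the HJB equation. It resembles the $n^{-1/2}$ bound for averaged nonexpansive maps [6], which was applied to a damped finite-dimensional risk-sensitive iteration in [9]. In our setting there is no damping, and the averaging comes from the noise. The proof borrows the idea of an evolving modulus of continuity, used in the space variable in [1], and the doubling argument of [16].

**1.1. Organization of the paper.** Section 2 describes the model. Section 3 reviews the algorithms and some parabolic estimates. The interior estimate is proved in Section 4 and applied to the RVI algorithm in Section 5. Section 6 contains the examples, and Section 7 concludes.

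**1.2. Notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $y^+=\max\{y,0\}$. The open ball of radius $r$ around $x$ is $\mathcal B_r(x)$, and $\mathcal B_r=\mathcal B_r(0)$. For a function $\varphi(t,x)$, we let
$$D_s\varphi(t,x):=\varphi(t+s,x)-\varphi(t,x).$$
We write $\operatorname{osc}_t\varphi\le A$ in a cylinder if $|\varphi(t,x)-\varphi(t',x)|\le A$ whenever both points belong to it. Solutions of equations are classical. The constant $C$ may change from line to line.

## 2. Model and Assumptions

We consider the controlled diffusion
$$\mathrm dX_t=b(X_t,U_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$$
in $\mathbb R^d$, where $W$ is a standard Wiener process and $U$ takes values in a compact metric space $\mathbb U$. The objective is to minimize, over admissible controls,
$$\limsup_{T\to\infty}\frac1T\log\mathbb E^x_U\Bigl[\mathrm e^{\int_0^Tc(X_t,U_t)\,\mathrm dt}\Bigr].$$

**Assumption 2.1.** The following hold.

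(i) The functions $b$ and $c$ are continuous, and locally Lipschitz in $x$ uniformly in $u$.

(ii) The matrix $\sigma$ is bounded and Lipschitz, and $a:=\sigma\sigma^{\mathsf T}$ is uniformly positive definite.

(iii) For some $\theta\in(0,1)$ and $\kappa_0>0$, we have $|b(x,u)|\le\kappa_0\langle x\rangle^\theta$ and $|c(x,u)|\le\kappa_0\langle x\rangle^{2\theta}$.

Assumption 2.1 is in force throughout. In [10], $\sigma$ is only required to be locally Lipschitz; we use the global bound for gradient estimates. Let
$$\mathcal L^uf:=\tfrac12\operatorname{Tr}(a\nabla^2f)+b(\cdot,u)\cdot\nabla f,\qquad \mathcal Gf:=\min_{u\in\mathbb U}\bigl[\mathcal L^uf+c(\cdot,u)f\bigr],$$
and
$$\lambda_*:=\inf\bigl\{\lambda:\ \mathcal G\phi\le\lambda\phi\text{ a.e. for some positive }\phi\in W^{2,d}_{\rm loc}(\mathbb R^d)\bigr\}.$$

The next assumption is the near-monotone setting of [4, 10]. It is not needed in Sections 4 and 5, and all our examples satisfy it.

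**Assumption 2.2.** We have $c\ge1$ and $\lambda_*<\infty$. Moreover, as $|x|\to\infty$,
$$\min_uc(x,u)\to\infty,\qquad |x|^{\theta-1}\max_u\,(b(x,u)\cdot x)^+\to0.$$

## 3. A brief review of the HJB equation and the algorithms

An *eigenpair* $(\Psi,\lambda)$ is a solution of
$$\mathcal G\Psi=\lambda\Psi,\qquad\Psi>0,\quad\Psi(0)=1.$$
We write $\psi=\log\Psi$, and call $\Psi$ a *ground state* if $\lambda=\lambda_*$. Under Assumption 2.2, $\lambda_*$ equals the optimal value, so that $\lambda_*\ge1$, and there is an inf-compact ground state $\Psi_*$ (see [3] and [4, Section 3.1]).

The VI algorithm with parameter $\lambda$ and the RVI algorithm are, respectively,
$$\partial_t\overline\Phi=\mathcal G\overline\Phi-\lambda\overline\Phi,\tag{3.1}$$
$$\partial_t\Phi=\mathcal G\Phi-\Phi(t,0)\,\Phi.\tag{3.2}$$
We consider only positive solutions. The equilibria of (3.2) are the functions $\lambda\Psi$, where $(\Psi,\lambda)$ is an eigenpair with $\lambda>0$. Thus $\Phi(t,0)$ is the algorithm's estimate of the eigenvalue.

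As in [4, 10], solutions with the same initial condition are related by $\overline\Phi=m(t)\Phi$, where
$$m(t)=\exp\int_0^t\bigl(\Phi(s,0)-\lambda\bigr)\,\mathrm ds=\mathrm e^{-\lambda t}+\int_0^t\mathrm e^{-\lambda s}\,\overline\Phi(t-s,0)\,\mathrm ds.\tag{3.3}$$
The function $\varphi:=\log\overline\Phi$ satisfies
$$\partial_t\varphi=\tfrac12\operatorname{Tr}(a\nabla^2\varphi)+H(x,\nabla\varphi)-\lambda,\tag{3.4}$$
with $H(x,p):=\frac12p\cdot a(x)p+\min_u[b(x,u)\cdot p+c(x,u)]$. The property of $H$ that we need is
$$|H(x,p)-H(x,p')|\le\bigl(\max_u|b(x,u)|+\|a\|_\infty\max\{|p|,|p'|\}\bigr)|p-p'|.\tag{3.5}$$

We use two standard facts from the linear theory; see [12] and [13, Chapter VII]. The first is a form of the weak Harnack inequality.

**Lemma 3.1.** *Let $E\ge0$ satisfy $\partial_tE\ge\frac12\operatorname{Tr}(a\nabla^2E)+\tilde b\cdot\nabla E$ in $(t-4,t]\times\mathcal B_2(x)$, where $\tilde b$ is measurable and $|\tilde b|\le\Gamma$. If $E\ge g$ on at least half of $(t-3,t-1)\times\mathcal B_1(x)$ in measure, then $E(t,x)\ge c_0g$. The constant $c_0\in(0,1)$ depends only on $d$, $\Gamma$ and the ellipticity bounds of $a$.*

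The second combines the Harnack inequality with the interior $W^{1,2}_p$ estimate, $p>d+2$. Both apply after scaling, because a solution of (3.1) solves the linear equation given by a measurable minimizing selector.

**Lemma 3.2.** *There is $C_1\ge\mathrm e$, depending only on $d$ and $\sigma$, with the following property. Let $0<r\le1$, and let $\overline\Phi$ solve (3.1) in $(t-2r^2,t+r^2]\times\mathcal B_{2r}(x)$, with $|b|\le r^{-1}$ and $|c-\lambda|\le r^{-2}$ there. Then*
$$\sup_{(t-r^2,t]\times\mathcal B_r(x)}\overline\Phi\le C_1\overline\Phi(t+r^2,x),\qquad|\nabla\varphi(t,x)|\le\frac{C_1}r\,\mathrm e^{D_{r^2}\varphi(t,x)}.\tag{3.6}$$

In particular, $|\nabla\psi|\le C\langle x\rangle^\theta$ for every eigenpair. For $0\le\gamma\le1-\theta$, we set $\alpha:=\gamma/(1-\theta)$ and
$$\mathcal N_\gamma(\Psi):=\bigl\{\Psi\mathrm e^f:\ f\in C(\mathbb R^d),\ |f|\le K_0\langle x\rangle^\gamma\text{ for some }K_0\bigr\}.$$
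The set $\mathcal N_0(\Psi)$ consists of the functions lying between two multiples of $\Psi$, as in the local result of [4]. We say that a function has *moderate growth* if it is bounded by $\exp(C_T\langle x\rangle^{1+\theta})$ on $[0,T]\times\mathbb R^d$ for each $T$.

**Lemma 3.3.** *The following hold.*

(a) *Let $\Phi_1$ be a subsolution of (3.1) of moderate growth and $\Phi_2>0$ a supersolution, both continuous up to $t=0$. If $\Phi_1\le\Phi_2$ at $t=0$, then $\Phi_1\le\Phi_2$ for all $t$.*

(b) *Let $(\Psi,\lambda)$ be an eigenpair and $\Phi_0\in\mathcal N_\gamma(\Psi)$. Then (3.1) has a unique solution of moderate growth with initial condition $\Phi_0$, and for some constant $M$,*
$$|\varphi(t,x)-\psi(x)|\le K_0\bigl(\langle x\rangle^{1-\theta}+Mt\bigr)^\alpha.\tag{3.7}$$

*Proof.* The difference $\Phi_1-\Phi_2$ is a subsolution of the linear equation given by a minimizing selector for $\Phi_2$. For large $M$, the function $Z=\exp(\mathrm e^{Mt}\langle x\rangle^2)$ is a supersolution of that equation on $[0,1/M]$. Since $1+\theta<2$, the maximum principle on large balls gives $\Phi_1-\Phi_2\le\epsilon Z$ for every $\epsilon>0$. Iterating in time proves (a).

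For (b), put $\xi=\langle x\rangle^{1-\theta}+Mt\ge1$ and $g=K_0\xi^\alpha$. Then $\partial_tg=MK_0\alpha\xi^{\alpha-1}$, while
$$\|\nabla^2g\|+\langle x\rangle^\theta|\nabla g|+|\nabla g|^2\le C(1+K_0)K_0\alpha\xi^{\alpha-1}.$$
By (3.5) and the bound on $\nabla\psi$, the functions $\Psi\mathrm e^g$ and $\Psi\mathrm e^{-g}$ are a supersolution and a subsolution when $M$ is large. We solve the equation on expanding balls with boundary data between these barriers, and pass to the limit to obtain a solution satisfying (3.7). Uniqueness follows from (a). □

The solution of (3.2) starting from $\Phi_0$ always means the one obtained from this $\overline\Phi$ by (3.3).

**Remark 3.1.** The global result of [10] assumes that $\min_uc-\frac12|\sigma^{\mathsf T}\nabla\psi_*|^2\ge\theta_1\psi_*-\theta_2$, where $\psi_*=\log\Psi_*$ and $\theta_1>0$. The example given there has a linear drift, and in fact this inequality cannot hold under Assumptions 2.1 and 2.2. It would give $\psi_*\le C\langle x\rangle^{2\theta}$, and $\mathcal L^{v(x)}\psi_*\le C-\theta_1\psi_*$ for a minimizing selector $v$. Hence
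$$\mathbb E^x_v[\psi_*(X_t)]\le C+C\mathrm e^{-\theta_1t}\langle x\rangle^{2\theta}.$$
Take $t=|x|^{(1-\theta)/2}$ and let $|x|\to\infty$. The right-hand side stays bounded. The left-hand side tends to infinity, since $\psi_*$ is inf-compact and $\mathbb P^x_v(|X_t|\ge|x|/2)\to1$. Thus that result does not cover the sublinear models considered here.

## 4. An interior estimate for the multiplicative VI algorithm

We first show that the modulus of continuity of $\varphi$ *in time* flattens like a solution of the heat equation. Define
$$q(y):=1-\bigl((1-y)^+\bigr)^2\quad(y\ge0),\qquad Q^h_N(t_0,x_0):=(t_0-Nh,t_0]\times\mathcal B_{N\sqrt h}(x_0).$$
The function $q$ is nondecreasing and concave, with $q(y)\le2y$ and $yq'(y)\le1/2$. An inequality for $D_s\varphi$ "in a cylinder" is required at those $(t,x)$ for which both $(t,x)$ and $(t+s,x)$ belong to the cylinder.

**Lemma 4.1.** *For each $\Gamma\ge1$ there is $\delta\in(0,1)$, depending only on $d$, $\Gamma$ and the ellipticity bounds, with the following property. Let $h,A,L>0$, $\epsilon\ge0$ and $N\ge1/\delta$. Suppose that in $Q^h_N(t_0,x_0)$ we have $\operatorname{osc}_t\varphi\le A$ and, for all $s\in h\mathbb N$,*
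$$\bigl|\partial_tD_s\varphi-\tfrac12\operatorname{Tr}(a\nabla^2D_s\varphi)\bigr|\le\Gamma h^{-1/2}|\nabla D_s\varphi|,\tag{4.1}$$
$$|D_s\varphi|\le A\,q(s/L)+\epsilon.\tag{4.2}$$
*Then (4.2) holds in $Q^h_{\delta N}(t_0,x_0)$ with $L^2$ replaced by $L^2+\delta Nh^2$, and $\epsilon$ replaced by $\epsilon+A\mathrm e^{-\delta N}$.*

Note that (4.2) is automatic when $L=h$ and $\epsilon=0$.

*Proof.* By scaling, we take $h=1$ and $(t_0,x_0)=(0,0)$. By the preceding observation we may assume $L\ge1$. Since the hypotheses also hold for $-\varphi$, it suffices to bound $D_s:=D_s\varphi$ from above.

Choose $M\ge1$, depending only on $d$, $\Gamma$ and the ellipticity bounds, so that
$$\eta(t,x):=A\exp\bigl(\langle x\rangle+Mt-N/4\bigr)$$
satisfies $\partial_t\eta\ge\frac12\operatorname{Tr}(a\nabla^2\eta)+\Gamma|\nabla\eta|$. With $c_0$ as in Lemma 3.1, set
$$\delta=\frac{c_0}{128M},\qquad\tau_k=-\frac N{4M}+4k,\qquad L_k^2=L^2+\frac{kc_0}2,\qquad\omega_k(s)=A\,q(s/L_k).$$
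We claim that for $0\le k\le n:=\lfloor N/(32M)\rfloor$ and all integers $s\ge0$,
$$D_s(t,x)\le\omega_k(s)+\epsilon+\eta(t,x)\qquad\text{if }\tau_k\le t\le-s,\ |x|<N.\tag{4.3}$$
For $k=0$ this follows from (4.2). Assume it for $k$, and fix $s$ and $(t,x)$ with $\tau_{k+1}\le t\le-s$. The assertion for $k+1$ is trivial if $s=0$, if $s\ge L_{k+1}$, or if $\eta(t,x)\ge A$. In the remaining case,
$$1\le s<L_{k+1}\le L_k+\tfrac12,\qquad\langle x\rangle<N/4-Mt\le N/2.$$
Hence (4.3) applies in $(t-4,t]\times\mathcal B_2(x)$, and the function
$$E:=\omega_k(s)+\epsilon+\eta-D_s$$
is nonnegative there. By (4.1), $D_s$ solves a linear equation with a measurable drift bounded by $\Gamma$. By the choice of $\eta$, $E$ is a supersolution of that equation.

The key observation is the identity
$$D_s(r,y)+D_s(r-1,y)=D_{s+1}(r-1,y)+D_{s-1}(r,y).$$
Let $t-2<r<t-1$ and $y\in\mathcal B_1(x)$, and apply (4.3) to the two terms on the right. The terms involving $\epsilon$ and $\eta$ cancel, and we obtain
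$$\begin{aligned}E(r,y)+E(r-1,y)&\ge2\omega_k(s)-\omega_k(s+1)-\omega_k(s-1)\\&=\frac{2A}{L_k^2}\int_{-1}^1(1-|\zeta|)\,\mathbb 1_{\{s+\zeta<L_k\}}\,\mathrm d\zeta\ \ge\ \frac A{4L_k^2}.\end{aligned}$$
In the last step we used that the indicator equals one for $\zeta\le-1/2$. Thus $E\ge A/(8L_k^2)$ on at least half of $(t-3,t-1)\times\mathcal B_1(x)$, and Lemma 3.1 gives $E(t,x)\ge c_0A/(8L_k^2)$. On the other hand, $yq'(y)\le1/2$ implies
$$\omega_k(s)-\omega_{k+1}(s)\le\frac A2\log\frac{L_{k+1}}{L_k}\le\frac{c_0A}{8L_k^2}.$$
This proves (4.3) for $k+1$.

Finally, $n\ge N/(64M)$, so $L_n^2\ge L^2+\delta N$. Also $\tau_n\le-\delta N$, and $\eta\le A\mathrm e^{-\delta N}$ in $Q^1_{\delta N}(0,0)$. This completes the proof. □

For $z_0=(t_0,x_0)$ and $V>0$, let
$$\Omega_N(z_0,V):=\bigl\{(t,x):\ |t-t_0|<N/V^2,\ |x-x_0|<N/V\bigr\}.$$

**Lemma 4.2.** *For each $K\ge1$ there is $C(K)$, depending also on $d$ and $\sigma$, with the following property. Let $\varphi$ solve (3.4) in $\Omega_N(z_0,V)$, with $|b|\le V$, $|\nabla\varphi|\le KV$ and $\operatorname{osc}_t\varphi\le A$ there. Then*
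$$|\varphi(t,x_0)-\varphi(t-s,x_0)|\le C(K)\,\frac{AV^2s}{\sqrt N}$$
*whenever $|t-t_0|\le N/(2V^2)$ and $1\le V^2s\le N/C(K)$.*

*Proof.* Let $h=s/\lceil V^2s\rceil$, so that $s\in h\mathbb N$ and $\frac12V^{-2}<h\le V^{-2}$. By (3.4) and (3.5), inequality (4.1) holds in $Q^h_{N/2}(t,x_0)$ with $\Gamma=1+K\|a\|_\infty$. If $C(K)\ge4/\delta$, then $N/2\ge1/\delta$ and $s<\delta Nh/2$. Lemma 4.1, with $L=h$ and $\epsilon=0$, bounds the increment by
$$\frac{2A\,s/h}{\sqrt{\delta N/2}}+A\mathrm e^{-\delta N/2}\le\frac{3A\,s/h}{\sqrt{\delta N/2}}.$$
This gives the assertion. □

We now remove the gradient hypothesis. This is needed because $A$ will be large in the applications.

**Theorem 4.1.** *There is $C_0$, depending only on $d$ and $\sigma$, with the following property. Let $\beta\ge1$, $A\ge0$ and $N\ge C_0(1+A^2)$. Let $\overline\Phi$ solve (3.1) in $\Omega_N(z_0,\beta)$, with $|b|\le\beta$, $|c-\lambda|\le\beta^2$ and $\operatorname{osc}_t\varphi\le A$ there. Then*
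$$|\varphi(t_0,x_0)-\varphi(t_0-s,x_0)|\le C_0\,\frac{A\beta^2s}{\sqrt N}\qquad\text{for }1\le\beta^2s\le N/C_0.$$

*Proof.* Let $K=2\mathrm eC_1\ge8$. By Lemma 4.2, it suffices to show that $|\nabla\varphi|\le K\beta$ in $\Omega_{N/2}(z_0,\beta)$.

Suppose that $V_1:=|\nabla\varphi(z_1)|>K\beta$ at some point $z_1$ of this set. Given $z_j$ and $V_j$, choose if possible $z_{j+1}\in\Omega_N(z_j,V_j)$ with $V_{j+1}:=|\nabla\varphi(z_{j+1})|>2V_j$. We have
$$\sum_j\frac N{V_j}\le\frac N{4\beta},\qquad\sum_j\frac N{V_j^2}\le\frac N{4\beta^2}.$$
Hence all these cylinders lie in $\Omega_{3N/4}(z_0,\beta)$, where $\nabla\varphi$ is bounded, and the procedure stops. We obtain $z=(t,x)$ such that
$$V:=|\nabla\varphi(z)|>K\beta,\qquad|\nabla\varphi|\le2V\ \text{ in }\Omega_N(z,V).$$
Put $r=K/V<1/\beta$. If $C_0$ is large, Lemma 4.2 applies in $\Omega_N(z,V)$ at time $t+r^2$ with $s=r^2$, and gives
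$$D_{r^2}\varphi(z)\le C(2)\,\frac{AK^2}{\sqrt N}\le1.$$
Then (3.6) yields $V\le\mathrm eC_1V/K=V/2$, a contradiction. □

## 5. The multiplicative RVI algorithm

We begin with periodic orbits.

**Theorem 5.1.** *Grant Assumption 2.1, and let $\Phi$ be a positive solution of (3.2) on $\mathbb R\times\mathbb R^d$ which is $T$-periodic in $t$. Then $\Phi$ is an equilibrium in each of the following cases:*

(a) $\theta<1/3$;

(b) $\theta=1/3$ *and $T\le T_0$, where $T_0>0$ depends only on $d$, $\sigma$ and $\kappa_0$.*

*Proof.* Let $\lambda=T^{-1}\int_0^T\Phi(s,0)\,\mathrm ds>0$. Then $m$ in (3.3) is $T$-periodic, and so is the solution $\overline\Phi=m\Phi$ of (3.1). Define
$$O(R):=\sup\bigl\{|\varphi(t,x)-\varphi(t',x)|:\ t,t'\in\mathbb R,\ |x|\le R\bigr\}.$$
Let $\kappa_1=2(1+\kappa_0)$, $\beta=\kappa_1R^\theta$ and $P=T\beta^2$. For all large $R$, we have $P\ge1$, and $|b|\le\beta$ and $|c-\lambda|\le\beta^2$ on $\mathcal B_{R+2}$.

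Divide a time interval of length at most $T$ into $\lceil P\rceil$ equal parts, and apply the first inequality in (3.6) to each part. By periodicity, this gives
$$O(R)\le2P\log C_1=CR^{2\theta}.\tag{5.1}$$
Let $N=C_2P^2$. We choose $C_2$, depending only on $C_0$ and $C_1$, so that
$$N\ge C_0\bigl(1+O(R)^2\bigr),\qquad N\ge2C_0P,\qquad\frac{2C_0P}{\sqrt N}\le\frac12.$$
The cylinders $\Omega_N(\cdot,\beta)$ have radius
$$N/\beta=C_2\kappa_1^3\,T^2R^{3\theta}.$$
In case (a), this is at most $R/4$ for large $R$. The same holds in case (b) if $T_0=(4C_2\kappa_1^3)^{-1/2}$.

We apply Theorem 4.1 with $A=O(R)$, $|x_0|\le3R/4$, arbitrary $t_0$, and $s\in[T,2T]$. It follows that $O(3R/4)\le\frac12O(R)$ for all large $R$. Together with (5.1), this gives
$$O(R)\le2^{-k}\,O\bigl((4/3)^kR\bigr)\le CR^{2\theta}\,2^{-k}(4/3)^{2k/3}\xrightarrow[k\to\infty]{}0.$$
Thus $\overline\Phi$ does not depend on $t$. The periodic function $m$ then solves $m'=\overline\Phi(0)-\lambda m$, so it is constant. This completes the proof. □

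We turn to convergence. For $3\theta+2\gamma\le1$, define
$$\ell(t):=\begin{cases}t^{\frac{1-3\theta}{2(1-\theta)}}&\text{if }\theta<1/3,\\[2pt]\sqrt{\log t}&\text{if }\theta=1/3,\end{cases}\qquad\qquad\rho(t):=\frac{t^\alpha}{\ell(t)}.$$
Then $\rho(t)\to0$ exactly when
$$3\theta+2\gamma<1\qquad\text{or}\qquad(\theta,\gamma)=(1/3,0).\tag{5.2}$$

**Theorem 5.2.** *Grant Assumption 2.1 and (5.2). Let $(\Psi,\lambda)$ be an eigenpair with $\lambda>0$, and let $\Phi$ be the solution of (3.2) starting from $\Phi_0\in\mathcal N_\gamma(\Psi)$. Then the following hold.*

(a) *There is a constant $C$ such that $|\Phi(t,0)-\lambda|\le C\rho(t)$ for all $t\ge2$.*

(b) *Along every sequence $t_n\to\infty$, a subsequence of $\Phi(t_n,\cdot)$ converges in $C^2_{\rm loc}(\mathbb R^d)$ to $\lambda\widetilde\Psi$, where $(\widetilde\Psi,\lambda)$ is an eigenpair. If $\gamma=0$, then $\widetilde\Psi\in\mathcal N_0(\Psi)$.*

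*In particular, $\Phi(t,\cdot)\to\lambda\Psi$ if $\Psi$ is the only eigenfunction with eigenvalue $\lambda$. When $\gamma=0$, uniqueness within $\mathcal N_0(\Psi)$ suffices.*

*Proof.* Fix a compact set $\mathcal K\ni0$. We first show that, for large $t$,
$$|\varphi(t,x)-\varphi(t-s_0,x)|\le C\rho(t)\qquad\forall\,x\in\mathcal K,\ s_0\in[1,2].\tag{5.3}$$

*Case 1: $3\theta+2\gamma<1$.* Let $R=t^{1/(1-\theta)}$ and $\beta=\kappa R^\theta$. The constant $\kappa\ge2$ is chosen so that $|b|\le\beta$ and $|c-\lambda|\le\beta^2$ on $\mathcal B_{2R}$. With $N=\beta R$, the cylinder $\Omega_N((t,x),\beta)$ lies in $(t/2,3t/2)\times\mathcal B_{2R}$. By (3.7), $\operatorname{osc}_t\varphi\le CR^\gamma$ there. Since $N=\kappa R^{1+\theta}$ and $2\gamma<1+\theta$, Theorem 4.1 applies for large $t$. It gives the bound
$$CR^{\gamma+2\theta-(1+\theta)/2}=C\rho(t).$$

*Case 2: $\theta=1/3$ and $\gamma=0$.* Here each scale contributes only a bounded amount, and we must add up the contributions. By (3.7), $\operatorname{osc}_t\varphi\le A:=2K_0$ everywhere. Hence (3.6) gives $|\nabla\varphi(t',y)|\le C\langle y\rangle^{1/3}$ for $t'\ge3$.

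For an integer $J\ge2$ and $k\ge1$, put $h_k=s_0J^{-k}$, $N_k=J^{2k}$, and
$$Q_k:=Q^{h_k}_{N_k}(t,x)=(t-s_0J^k,t]\times\mathcal B_{\sqrt{s_0}\,J^{3k/2}}(x).$$
If $2J^k\le t-3$, then $|b|+|\nabla\varphi|\le CJ^{k/2}$ in $Q_k$, with $C$ independent of $J$ and $k$. Therefore (4.1) holds in $Q_k$ with $h=h_k$, for a constant $\Gamma$ independent of $J$ and $k$. Take the corresponding $\delta$, and fix $J\ge1/\delta$. Then
$$Q_{k-1}\subset Q^{h_k}_{\delta N_k}(t,x),\qquad h_{k-1}\mathbb N\subset h_k\mathbb N,\qquad\delta N_kh_k^2\ge\delta.$$
Let $n$ be the largest integer with $2J^{2n}\le t-3$. We apply Lemma 4.1 successively for $k=2n,\dots,n+1$, starting from $L=h_{2n}$ and $\epsilon=0$. We obtain (4.2) in $Q_n$ for $s\in h_n\mathbb N$, with $L^2\ge\delta n$ and $\epsilon\le nA\exp(-\delta J^{2n})$. Since $s_0\in h_n\mathbb N$ and $n$ is of order $\log t$, this proves (5.3).

Every $s\ge1$ is a sum of at most $s$ numbers in $[1,2]$, and every $s\in[0,1)$ is a difference of two such numbers. Hence (5.3) gives, for large $t$,
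$$|\varphi(t,x)-\varphi(t-s,x)|\le C(1+s)\rho(t)\qquad\forall\,x\in\mathcal K,\ 0\le s\le t/2.\tag{5.4}$$
By (3.3),
$$\frac1{\Phi(t,0)}=\mathrm e^{-\lambda t-\varphi(t,0)}+\int_0^t\mathrm e^{-\lambda s}\,\mathrm e^{\varphi(t-s,0)-\varphi(t,0)}\,\mathrm ds.$$
By (3.7), and since $\alpha<1$, the first term and the integral over $[t/2,t]$ are $O(\mathrm e^{-\lambda t/4})$. By (5.4), the integral over $[0,t/2]$ equals $1/\lambda+O(\rho(t))$. This proves (a).

For (b), consider the solutions $u_n(\tau,x)=\overline\Phi(t_n+\tau,x)/\overline\Phi(t_n,0)$ of (3.1). By (5.4), $u_n(\cdot,0)\to1$ locally uniformly. The Harnack inequality then bounds $u_n$ above and away from zero on compact sets. By interior estimates, a subsequence converges in $C^{1,2}_{\rm loc}$ to a positive solution. This solution is independent of $\tau$ by (5.4), so it is an eigenfunction $\widetilde\Psi$ with eigenvalue $\lambda$. If $\gamma=0$, then $|\log\widetilde\Psi-\psi|\le2K_0$ by (3.7). Since $\Phi(t_n,\cdot)=\Phi(t_n,0)\,u_n(0,\cdot)$, the result follows from (a). □

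## 6. Sharpness of the results

In this section $d=1$, $\sigma=1$, and $\beta$ denotes the function $\beta(x)=\langle x\rangle^\theta$. Fix a smooth function $B$ with $0\le B\le\beta$, such that $B=0$ on $(-\infty,0]$ and $B=\beta$ on $[1,\infty)$. Define
$$\psi(x)=\frac5{1+\theta}\bigl(\langle x\rangle^{1+\theta}-1\bigr),\qquad\Psi=\mathrm e^\psi,$$
$$b(x,u)=B-\psi'-\beta u,\qquad c(x,u)=\lambda-\tfrac12\psi''-B\psi'+\tfrac12(\psi'+\beta u)^2.$$
We take $\mathbb U=[-1,1]$ in the *controlled model* and $\mathbb U=\{0\}$ in the *uncontrolled model*.

Since $|\psi'|\sim5\beta$ at infinity, we have $c\ge(3+o(1))\beta^2$, and $x\,b(x,u)<0$ for large $|x|$. We fix $\lambda$ so that $c\ge1$. Completing the square shows that $\overline\Phi=\Psi\mathrm e^w$ solves (3.1) if and only if
$$\partial_tw=\tfrac12w''+Bw'+\tfrac12\min_{u\in\mathbb U}(w'-\beta u)^2.\tag{6.1}$$
In the controlled model, the last term vanishes where $|w'|\le\beta$. In the uncontrolled model, (6.1) is linear in $\mathrm e^w$.

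**Lemma 6.1.** *Both models satisfy Assumptions 2.1 and 2.2. Moreover, $\lambda=\lambda_*$, and $\Psi$ is a ground state.*

*Proof.* Since $w=0$ solves (6.1), $(\Psi,\lambda)$ is an eigenpair, and only the inequality $\lambda_*\ge\lambda$ remains to be shown. Suppose that $\mathcal G(\Psi\mathrm e^w)\le(\lambda-\epsilon)\Psi\mathrm e^w$ for some $\epsilon>0$. On $(-\infty,0)$, the function $p=w'$ satisfies
$$p'\le-2\epsilon-\bigl((|p|-\beta)^+\bigr)^2.$$
Hence $p(x)\ge p(0)+2\epsilon|x|$, and so $p\ge2\beta$ on some half-line $(-\infty,x_1]$. There $(1/p)'\ge1/4$, which is incompatible with $1/p>0$. □

**Theorem 6.1.** *Let $\omega>0$ and $T=2\pi/\omega$. The RVI algorithm has a $T$-periodic solution, for which $\Phi(\cdot,0)$ is not constant, in each of the following cases.*

(a) *$\theta\in(1/3,1)$, in either model. The orbit lies in $\mathcal N_0(\Psi)$, and $\sup_{t,x}|\Phi/\Psi-\lambda_*|$ can be made arbitrarily small.*

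(b) *$\theta=1/3$ and $\omega\le1$, in the controlled model. The orbit lies in $\mathcal N_\gamma(\Psi)$ for every $\gamma\in(\omega^2/2,\,2/3]$.*

*Proof.* Let $y=y_1+\mathrm iy_2$ solve $y'=2\mathrm i\omega-2By-y^2$, with $y=\sqrt\omega\,(1+\mathrm i)$ on $(-\infty,0]$. Thus
$$y_1'=-2By_1-y_1^2+y_2^2,\qquad y_2'=2\omega-2By_2-2y_1y_2.$$
The positive quadrant is forward invariant. Therefore $y_2'\le2\omega-2By_2$ and $y_1'\le y_2^2-2By_1$, and the solution is global. Comparing with multiples of $x^{-\theta}$ and $x^{-3\theta}$, we obtain
$$y_2\le(\omega+o(1))\,x^{-\theta},\qquad y_1\le\bigl(\tfrac12\omega^2+o(1)\bigr)x^{-3\theta}\qquad\text{as }x\to+\infty.$$
The function $g(x)=\exp\int_0^xy$ satisfies $\frac12g''+Bg'=\mathrm i\omega g$, and $g$ and $g'$ are bounded on $(-\infty,0]$. If $\theta>1/3$, they are bounded on $\mathbb R$. If $\theta=1/3$, then as $x\to+\infty$,
$$|g|\le x^{\omega^2/2+o(1)},\qquad|g'|\le x^{\omega^2/2-1/3+o(1)}.$$
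In both (a) and (b), it follows that $|g'|\le C\beta$.

Let $G(t,x)=\operatorname{Re}\bigl(\mathrm e^{\mathrm i\omega t}g(x)\bigr)$, and let $\epsilon>0$ be small. In the controlled model, $w=\epsilon G$ satisfies $|w'|\le\beta$, and hence solves (6.1). In the uncontrolled model with $\theta>1/3$, the function $w=\log(1+\epsilon G)$ solves (6.1). In either case, set
$$\overline\Phi=\Psi\mathrm e^w,\qquad m(t)=\int_0^\infty\mathrm e^{-\lambda s}\,\overline\Phi(t-s,0)\,\mathrm ds,\qquad\Phi=\overline\Phi/m.$$
Since $m'=\overline\Phi(t,0)-\lambda m$, the function $\Phi$ is a $T$-periodic solution of (3.2), and $\Phi(t,0)=\lambda+m'/m$. If $\Phi(\cdot,0)$ were constant, the periodic function $m$ would be constant, and so would $\overline\Phi(\cdot,0)$. This is impossible, because $G(t,0)=\cos\omega t$. The remaining assertions follow from the bounds on $g$. □

**Theorem 6.2.** *Let $\theta>0$, $\gamma\ge0$ and $3\theta+2\gamma\le1$. Consider the uncontrolled model if $\gamma=0$, and the controlled model if $\gamma>0$. Then there is $\Phi_0\in\mathcal N_\gamma(\Psi)$ for which*
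$$\limsup_{t\to\infty}\frac{|\Phi(t,0)-\lambda_*|}{\rho(t)}>0.$$

*Proof.* Let $Y$ and $\overline Y$ be the diffusions with unit noise and with drifts $B$ and $\beta$, respectively. By the scale function test, both tend to $+\infty$ a.s. Define $S$ by $S(0)=0$ and
$$S'(x)=2\int_{-\infty}^x\exp\Bigl(-2\int_z^x\beta\Bigr)\mathrm dz.$$
Then $\frac12S''+\beta S'=1$ and $0<S'\le1$, and $S'(x)\sim x^{-\theta}$ as $x\to+\infty$.

Let $Z$ be either diffusion, started at $0$. By Itô's formula,
$$S(Z_t)=t+\mathcal M_t+I_t,\qquad\mathcal M_t=\int_0^tS'(Z_s)\,\mathrm dW_s,$$
where $I_t$ is eventually constant, and $I\equiv0$ if $Z=\overline Y$. Since $S'\le1$, we have $S(Z_t)/t\to1$ a.s. Hence $S'(Z_t)\sim Ct^{-\theta/(1-\theta)}$, and the quadratic variation of $\mathcal M$ is a.s. asymptotic to a constant multiple of $\ell(t)^2$. Stopping the martingale and using Chebyshev's inequality, we see that $(S(Z_t)-t)/\ell(t)$ is tight as $t\to\infty$.

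Put $t_n=n!$ for $n\ge5$, and $t_n^\pm=t_n\pm k\ell(t_n)$. Given $\epsilon>0$, we can choose $k$ so that, for all large $n$,
$$\mathbb P\bigl(t_n/2<S(Z_{t_n^-})<t_n\bigr)\ge1-\epsilon,\qquad\mathbb P\bigl(t_n+\ell(t_n)<S(Z_{t_n^+})<2t_n\bigr)\ge1-\epsilon.\tag{6.2}$$
We construct $\Phi_0\in\mathcal N_\gamma(\Psi)$ for which the solution $w$ of (6.1) satisfies
$$\liminf_{n\to\infty}\ t_n^{-\alpha}\bigl(w(t_n^+,0)-w(t_n^-,0)\bigr)>0.\tag{6.3}$$
This suffices. Indeed, by (3.3),
$$w(t,0)=\log\Phi(t,0)+\int_0^t\bigl(\Phi(s,0)-\lambda_*\bigr)\,\mathrm ds.$$
If $\Phi(t,0)-\lambda_*=o(\rho(t))$, the difference in (6.3) would be $o(1)+o(\ell(t_n)\rho(t_n))=o(t_n^\alpha)$.

*Case 1: $\gamma=0$.* Choose a continuous $F\colon\mathbb R\to[0,1]$ which equals $0$ on each $[t_n/2,t_n]$ and $1$ on each $[t_n+1,2t_n]$. Let $\Phi_0=\Psi\,(1+F\circ S)$. Then $\mathrm e^{w(t,0)}=1+\mathbb E[F(S(Y_t))]$. Taking $\epsilon=1/4$ in (6.2), we obtain $\mathrm e^{w(t_n^-,0)}\le5/4$ and $\mathrm e^{w(t_n^+,0)}\ge7/4$ for large $n$. This gives (6.3).

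*Case 2: $\gamma>0$.* Let $A_n=t_n^\alpha$, so that $A_n\le\ell(t_n)$ and $\alpha\le1/2$. Let $F$ be the continuous function which vanishes on $(-\infty,t_5]$, has slope $1$ on each $[t_n,t_n+A_n]$, and has slope $0$ elsewhere. Since $\sum_{j<n}A_j=o(A_n)$, we have $0\le F(\tau)\le C(\tau^+)^\alpha$. Thus $f=F\circ S$ satisfies $|f|\le C\langle x\rangle^\gamma$. We take $\Phi_0=\Psi\mathrm e^f$, and define
$$\underline w(t,x)=\mathbb E^x[f(Y_t)],\qquad\overline w(t,x)=\mathbb E^x[f(\overline Y_t)].$$

The function $\underline w$ is a subsolution of (6.1), because the last term of (6.1) is nonnegative. Next, $f$ and $S-f$ are nondecreasing, the flow of $\overline Y$ preserves order, and $\mathbb E^x[S(\overline Y_t)]=S(x)+t$. Hence
$$0\le\overline w'\le S'\le1\le\beta.$$
Since $B\le\beta$, it follows that $\overline w$ is a supersolution of (6.1). By Lemma 3.3(a), $\underline w\le w\le\overline w$.

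By (6.2), $\underline w(t_n^+,0)\ge(1-\epsilon)A_n$. For the upper bound, we use
$$F(\tau)\le\sum_{j<n}A_j+C(\tau^+)^\alpha\,\mathbb 1_{\{\tau>t_n\}},\qquad\mathbb E^0|S(\overline Y_t)|\le t+\sqrt t.$$
The Cauchy–Schwarz inequality and (6.2) give $\overline w(t_n^-,0)\le o(A_n)+C\sqrt\epsilon\,A_n$, with $C$ independent of $\epsilon$. Choosing $\epsilon$ small yields (6.3). This completes the proof. □

**Corollary 6.1.** *Let $\theta\in(0,1)$ and $\gamma\in[0,1-\theta]$. The following are equivalent.*

(i) *For every model satisfying Assumptions 2.1 and 2.2 with exponent $\theta$, every ground state $\Psi$, and every $\Phi_0\in\mathcal N_\gamma(\Psi)$, we have $\Phi(t,0)\to\lambda_*$.*

(ii) *Either $3\theta+2\gamma<1$, or $(\theta,\gamma)=(1/3,0)$.*

*Proof.* By Theorem 5.2, (ii) implies (i). Suppose that (ii) fails. If $\theta<1/3$, apply Theorem 6.2 with the exponent $(1-3\theta)/2\le\gamma$, for which $\rho\equiv1$. If $\theta=1/3$, apply Theorem 6.1(b) with $\omega^2<2\gamma$. If $\theta>1/3$, apply Theorem 6.1(a). □

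**Remark 6.1.** In Case 1 of Theorem 6.2, the VI algorithm does not converge. Nevertheless, the RVI algorithm converges to $\lambda_*\Psi$ by Theorem 5.2. Indeed, a bounded solution of $\frac12\phi''+B\phi'=0$ is affine on $(-\infty,0]$, and hence constant. This convergence cannot be deduced from that of the VI algorithm, which is the route taken in [4, 10].

## 7. Conclusion and Future Directions

We have shown that the growth exponent $\theta$ decides whether the multiplicative RVI algorithm can cycle, with critical value $1/3$. Below this value, the eigenvalue estimate converges without any recurrence hypothesis for initial conditions in $\mathcal N_\gamma(\Psi)$ with $3\theta+2\gamma<1$. The rate obtained is optimal over this class of models.

Theorem 5.1 is global, but Theorem 5.2 is not. In particular, it does not cover the constant initial condition in the models of Section 6. It would be interesting to know which orbits starting outside $\mathcal N_\gamma(\Psi)$ approach the set of equilibria. Since Lemma 4.1 uses only the inequality (4.1), it may also be useful for risk-sensitive games and for monotone discretizations of the algorithm.
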